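# Auxiliary Problem Principle and the Complexity of Strongly Monotone Variational Inequalities in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen's algorithm for strongly monotone variational inequalities requires a strongly convex auxiliary function supplied by the user. We show that, for bounded operators, strong monotonicity alone produces a usable auxiliary function in every Banach space. Consider a solvable problem whose operator has modulus $a$ and is bounded by $M$ on the feasible set. Let $\rho$ be the desired distance to the solution, and suppose that $\kappa=M/(a\rho)\ge2$. An averaged subgradient form of the algorithm then needs at most $\exp(\kappa^C)$ evaluations of the operator, where $C$ is an absolute constant. Conversely, for large $\kappa$, there are normed spaces in which every method, even a randomized one, needs $\exp(c\kappa^{2/3})$ evaluations. The cost of solving the auxiliary problems is not counted.

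**Key Words.** Variational inequalities, strong monotonicity, auxiliary problem principle, oracle complexity, martingales.

## 1. Introduction

The auxiliary problem principle was introduced by Cohen for optimization (Ref. 1) and later extended to variational inequalities (Ref. 2). The convergence theorems of Ref. 2 rest on two separate assumptions: the operator is strongly monotone, and the user knows a function which is strongly convex in the same norm. The usual analyses of mirror descent and dual averaging also take such a function as given (Refs. 3, 4). In Hilbert spaces, the squared norm will do. In other spaces, the resulting bounds depend on the geometry and often on the dimension.

We ask what the first assumption is worth without the second. For minimization, the answer is simple, because a strongly convex cost function is itself an auxiliary function. A nonsymmetric operator has no potential, and it is not clear that it yields any convex function at all.

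Our main result is that it does, with a loss which is only singly exponential. For bounded, possibly multivalued operators, this gives a complexity bound in which neither the space nor its dimension appears. We also show that an exponential loss cannot be avoided. With $\kappa$ as in the abstract, the worst-case number of evaluations over all Banach spaces is thus $\exp(\kappa^{\Theta(1)})$, whereas it is polynomial in $\kappa$ for minimization. We know of no published bound depending on $\kappa$ alone.

The passage from martingales to convex functions is due to Enflo and Pisier (Refs. 5, 6). Srebro, Sridharan, and Tewari (Ref. 7) used it to show that mirror descent is nearly optimal for online learning whenever a polynomial regret rate is achievable. Borwein and associates (Ref. 8) describe the spaces which carry uniformly convex functions. A recent result in a similar spirit is that nontrivial Markov type, in the sense of Ball (Ref. 9), forces superreflexivity (Ref. 10). None of these works starts from a monotone operator. The new step here is a bound on the length of martingales, which is stated in Section 2 and proved in Section 3. Section 4 contains the lower bound.

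## 2. Auxiliary Problem Principle without a Given Auxiliary Function

**2.1. Assumptions and Basic Result.** Let $U$ be a real Banach space, and let $U^f$ be a closed convex subset with more than one point. Let $\Psi$ map each point of $U^f$ to a nonempty subset of $U^*$. The problem is to find $u^*\in U^f$ such that

$$\exists r^*\in\Psi(u^*):\quad \langle r^*,u-u^*\rangle\ge0,\qquad\forall u\in U^f.\tag{1}$$

We assume that, for all $u,u'\in U^f$, $r\in\Psi(u)$, and $r'\in\Psi(u')$:

(A1) $\langle r-r',u-u'\rangle\ge a\|u-u'\|^2$, with $a>0$;

(A2) $\|r\|\le M$.

The diameter $D$ of $U^f$ is then at most $2M/a$. The letters $C,c$ denote positive absolute constants, which may change from line to line. All martingales are defined on finite probability spaces.

**Theorem 2.1.** Assume (A1), (A2), and let $\delta>0$. If $Y_0,\dots,Y_N$ is a martingale with values in $U^f$ and $E\|Y_n-Y_{n-1}\|^2\ge\delta^2$ for $n=1,\dots,N$, then

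$$N\le\exp\big[(2+M/(a\delta))^C\big].\tag{2}$$

We write $N(\delta)$ for the least positive length for which no such martingale exists.

**2.2. Construction of the Auxiliary Function.** We follow the method of Refs. 5 and 6. A *dyadic martingale* is a finite binary tree of points, each interior point being the midpoint of its two children, which may coincide. A branch is chosen by fair coin tosses.

**Lemma 2.1.** Mark some splits of a dyadic martingale in $U^f$. Let $Y_0$ be its initial value. Let $Y_n$ be its value just after the $n$th marked split, or its final value if there is no such split. Suppose that, at the $n$th marked split, at least one child is always at distance $\ge\delta$ from $Y_{n-1}$. Then the expected number of marked splits is at most $2N(\delta/2)$.

**Proof.** Put $N=N(\delta/2)$. By optional stopping, $(Y_n)$ is a martingale. If at least $N$ marks occurred with probability $\ge1/2$, we would have $E\|Y_n-Y_{n-1}\|^2\ge\delta^2/4$ for all $n\le N$, which is impossible. The same argument applies conditionally after every $N$ marks. Hence at least $kN$ marks occur with probability at most $2^{-k}$. □

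Call a split *$\delta$-large* if its two children are at distance $\ge\delta$. Let $J_\delta(u)$ be the supremum of the expected number of $\delta$-large splits over all dyadic martingales in $U^f$ starting at $u$. Put $\bar J_\delta=\sup_u J_\delta(u)$. Lemma 2.1 gives

$$\bar J_\delta\le2N(\delta/4).\tag{3}$$

By joining two trees at a new root, we see that

$$J_\delta\big((u+v)/2\big)\ge\tfrac12J_\delta(u)+\tfrac12J_\delta(v)+\mathbf 1_{\{\|u-v\|\ge\delta\}}.$$

Put $\delta_j=2^{-j}D$, and define $K:U^f\to[0,1]$ as the l.s.c. hull of

$$\sum_{j\ge1}2^{-j}\big[1-J_{\delta_j}(u)/(1+\bar J_{\delta_j})\big].$$

This function depends only on $U^f$ and on the norm. It is l.s.c. and midpoint convex, hence convex. Let $\omega(\delta)$ be the infimum of $\frac12K(u)+\frac12K(v)-K((u+v)/2)$ over $\|u-v\|\ge\delta$, with $\omega(\delta)=1$ if there is no such pair. For $\delta\le D$, choosing $j$ with $\delta/2\le\delta_j<\delta$ yields

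$$\omega(\delta)\ge\frac{\delta}{2D(1+\bar J_{\delta/2})}.\tag{4}$$

Since $\delta_j<\delta$ strictly, this estimate survives the passage to the hull.

**2.3. General Algorithm.** As $K$ need not be differentiable, the derivative $K'(u^k)$ of Ref. 2 is replaced by a subgradient $p^k$, selected as in dual averaging (Ref. 4). Fix $\epsilon>0$.

(i) Set $p^0=0$, and let $u^0$ minimize $K$.

(ii) At step $k$, pick any $r^k\in\Psi(u^k)$, and let $u^{k+1}$ solve

$$\min_{u\in U^f}\ K(u)+\langle\epsilon r^k-p^k,u\rangle.\tag{5}$$

Then set $p^{k+1}=p^k-\epsilon r^k$.

(iii) After $n$ steps, return $\bar u=(u^0+\dots+u^{n-1})/n$.

**Theorem 2.2.** *Complexity Theorem.* Assume (A1), (A2), and that (1) has a solution $u^*$. Let $\rho>0$ satisfy $\kappa=M/(a\rho)\ge2$. Set

$$\delta=a\rho^2/(2M),\qquad\epsilon=a\,\omega(\delta)/M^2,\qquad n=\lceil2\kappa^2/\omega(\delta)\rceil.$$

(i) Every auxiliary problem has a unique solution, and $\|\bar u-u^*\|\le\rho$.

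(ii) We have $n\le\exp(\kappa^C)$.

(iii) Suppose in addition that $\Psi$ has nonempty values on the whole of $U$, where it satisfies (A1) and the growth condition $\|r\|\le\alpha\|u\|+\beta$ for $r\in\Psi(u)$. Then $n\le\kappa^q$, with $q=(2+\alpha/a)^C$.

**Proof.** (i) The point $u^k$ must minimize $K_k=K-\langle p^k,\cdot\rangle$. Since $\omega>0$, minimizing sequences are Cauchy, which gives existence and uniqueness.

Let $\Lambda^k=K_k(u^*)-K_k(u^k)\ge0$, so that $\Lambda^0\le1$. By (1), (A1), and (A2),

$$\begin{aligned}\Lambda^{k+1}-\Lambda^k&=\epsilon\langle r^k,u^*-u^{k+1}\rangle-[K_k(u^{k+1})-K_k(u^k)]\\&\le-\epsilon a\|u^k-u^*\|^2+\epsilon M\|u^{k+1}-u^k\|-[K_k(u^{k+1})-K_k(u^k)].\end{aligned}$$

The bracket is nonnegative. When $\|u^{k+1}-u^k\|\ge\delta$, it is at least $2\omega(\delta)\ge\epsilon MD$. In all cases, the last two terms therefore add up to at most $\epsilon M\delta$. Summation gives

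$$\|\bar u-u^*\|^2\le1/(a\epsilon n)+M\delta/a\le\rho^2.$$

(ii) Combine (2)–(4) with $M/(a\delta)=2\kappa^2$ and $D/\delta\le4\kappa^2$.

(iii) For large $\lambda$, the operator $u\mapsto\Psi(\lambda u)/\lambda$ satisfies (A1), (A2) on the unit ball, with bound $2\alpha$. Let $N_0$ and $J(t)$ denote $N(1/4)$ and $\bar J_t$ for this ball. By Theorem 2.1, $\log N_0\le(2+\alpha/a)^C$.

Cut a dyadic martingale in the ball into stages. A stage starting at $v$ ends with the first split having a child at distance $>1/2$ from $v$. By Lemma 2.1, the expected number of stages is at most $2N_0+1$. Stopped before that split, each stage is a dyadic martingale in a ball of radius $1/2$. Hence

$$1+J(t)\le(2N_0+2)\,[1+J(2t)].$$

Since $J(t)=0$ for $t>2$, we obtain $1+J(t)\le(4/t)^{q_0}$ for $t\le2$, where $q_0=\log_2(2N_0+2)$. The set $U^f$ lies in a ball of radius $D$, so (4) gives $\omega(\delta)\ge(\delta/(8D))^{q_0+1}$ for $\delta\le D$. The claim follows from $D/\delta\le4\kappa^2$. □

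**Remark 2.1.** Section 3 of Ref. 2 assumes linear growth on $U^f$ instead of (A2). This case reduces to ours. Indeed, $\|u-u^*\|\le\|r\|/a$ for any $u\in U^f$ and $r\in\Psi(u)$, so one evaluation allows us to intersect $U^f$ with a ball. An additional convex term $\varphi$ can be included in $\Psi$ when it is Lipschitz.

**Remark 2.2.** Suppose that $\Psi$ derives from a cost function which is strongly convex with modulus $a$ and Lipschitz with modulus $M$. Each $\delta$-large split raises the expected cost by at least $a\delta^2/8$. Thus $\bar J_\delta\le8MD/(a\delta^2)$, and $n$ is polynomial in $\kappa$ in every Banach space.

## 3. Proof of Theorem 2.1

**3.1. Reduction to Decreasing Sequences.** Let

$$\mathcal P=\{F\in R^N:\ 1\ge F_1\ge\dots\ge F_N\ge0\}.$$

**Proposition 3.1.** Let $\psi$ be a smooth mapping from a neighborhood of $\mathcal P$ into $R^N$, and let $R_0\ge0$. Suppose that, for every $F\in\mathcal P$,

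$$\langle\psi'(F)H,H\rangle\ge\|H\|_\infty^2,\qquad\forall H\in R^N,\tag{6}$$

$$\sum_{k\ge n}F_k\psi_k(F)\ge0,\qquad n=1,\dots,N,\tag{7}$$

$$\langle\psi(F),H\rangle\le R_0,\qquad\forall H\in\mathcal P.\tag{8}$$

Then $\log N\le(2+R_0)^C$.

We first deduce Theorem 2.1. The convex hull of the values of the martingale is a polytope. On it, take a selection of $\Psi$ and restrict its values to the direction space of the polytope. A monotone mapping in finite dimensions is differentiable almost everywhere in the interior of its domain (Ref. 11), so this selection is measurable. Shrink the martingale by the factor $1/2$ toward a relatively interior point, and convolve the selection with a smooth density of small support. We may thus assume that $\Psi$ is smooth and single-valued, with the same $a$ and $M$, and that $d_n=Y_n-Y_{n-1}$ satisfies $E\|d_n\|^2\ge\delta^2/4$.

For $F\in\mathcal P$, the point $Y(F)=Y_0+\sum_nF_nd_n$ is a convex combination of $Y_0,\dots,Y_N$. Define

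$$\psi_n(F)=\frac{16}{a\delta^2}\,E\langle\Psi(Y(F)),d_n\rangle.$$

Each $H_nd_n$ is a difference of two conditional expectations of $\sum_kH_kd_k$. Hence $E\|\sum_kH_kd_k\|^2\ge H_n^2\delta^2/16$, and (A1) gives (6).

Next, let $Y'=Y_0+\sum_{k<n}F_kd_k$. Monotonicity and the martingale property give

$$E\langle\Psi(Y(F)),Y(F)-Y'\rangle\ge E\langle\Psi(Y'),Y(F)-Y'\rangle=0,$$

which is (7). Finally, (8) holds with $R_0=16M^2/(a\delta)^2$, because $\|Y(H)-Y_0\|\le M/a$. So Proposition 3.1 implies (2).

Here is the plan for the proposition. Along a curve in $\mathcal P$, inequality (6) bounds $\int\|\dot F\|_\infty^2\,dt$ by a boundary term minus $\int\langle\psi(F),\ddot F\rangle\,dt$. We build $Q+1$ families of curves which fill the same set with almost the same density. The families reach their top speeds at different coordinates, so their total energy is of order $Q$. Their accelerations almost cancel, and (7) fixes the sign of what remains.

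**3.2. Construction of the Curves.** Fix a smooth function $X(s,x)$ with compact support in $(1/3,2/3)\times(1/8,1/4)$ such that

$$3\iint\frac{X(s,x)}{s}\,ds\,dx=-1.$$

Put $W=xX_x/s$, where subscripts denote partial derivatives. By integration by parts, $W$ has mean $1$ on $[1/3,2/3]\times[0,1]$. Let $C_0\ge1$ bound $|W|$ and $|X_{xx}|$.

For an integer $Q\ge2$, set

$$\eta=\frac1{300C_0Q^2},\qquad h=Q^{-C_1},\qquad L=\lceil2Q/h\rceil,\qquad\gamma=\frac1L\ge\frac h{3Q}.$$

In this section, $O(z)$ denotes a quantity bounded in norm by $Q^Cz$, with $C$ absolute and independent of $C_1$. For example, $Lh^2=O(h)$. We take the absolute constant $C_1$ large enough that the finitely many bounds of the form $O(h)$ below are sufficiently small fractions of $\eta$.

We shall prove that

$$N\ge2^L\quad\Longrightarrow\quad Q\le CR_0.\tag{9}$$

Taking $Q=\lceil CR_0\rceil+2$ then proves the proposition. By setting the surplus coordinates to zero, we may assume that $N=2^L$.

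*Weights.* For $i=0,\dots,Q$ and $\tau\in R$, let

$$\pi_i(\tau)=\frac{e^{-(\tau-i)^2}}{\sum_{l=0}^Qe^{-(\tau-l)^2}},\qquad w_i=\pi_i(0),\qquad f_i(\tau)=\frac12\log\frac{\pi_i(\tau)}{w_i}.$$

Then $f_i'=i-\sum_ll\pi_l$, so that

$$|f_i'|\le Q,\qquad\sum_i\pi_if_i'=0.\tag{10}$$

The derivatives $f_i''$ and $f_i'''$ are $O(1)$.

Fix a smooth $\chi_0:R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For $\xi=(\tau,\zeta)\in R\times R^{Q+1}$, with $|\cdot|$ the Euclidean norm, put

$$\chi(\zeta)=\chi_0(|\zeta|^2/\eta^2),\qquad\ell_i(\xi)=\chi(\zeta)f_i'(\tau),$$

$$\Phi(\xi,s,x)=\big(\chi(\zeta)W,\ \ell_0(\xi)X_s,\dots,\ell_Q(\xi)X_s\big).$$

The functions $\ell_i$, $\Phi$ and their derivatives up to order two are $O(1)$.

*Partitions.* Consider the binary tree of depth $L$. Let $\Sigma$ be the cube of all $s=(s_B)$, indexed by the interior nodes, with $s_B\in[1/3,2/3]$. It carries the uniform probability measure.

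Attach the interval $[0,1)$ to the root. Split the interval of each node $B$ between its children, giving the fraction $s_B$ to the left one. Let $0=y_1<\dots<y_N$ be the left endpoints at depth $L$. For $t\in[0,1]$, define

$$F_n(t,s)=(t-y_n)_+^{1+\gamma}.$$

Then $F(t,s)\in\mathcal P$.

Let $m_B$ be the length of the interval of $B$. Let $x_B\in R$ be the position of $t$ in the affine coordinate which maps this interval onto $[0,1)$. Set $\xi=0$ at the root and, for either child $B^+$ of $B$,

$$\xi_{B^+}=\xi_B+h\Phi(\xi_B,s_B,x_B).\tag{11}$$

The quantities $m_B,x_B,\xi_B$ are smooth. They depend only on $t$ and on the variables attached to the strict ancestors of $B$.

*Curves.* For each $i$ and $t$, consider the mapping $s\mapsto z$ given by

$$z_B=s_B+h\ell_i(\xi_B)X(s_B,x_B).\tag{12}$$

It is triangular. In the variable $s_B$, the coordinate $z_B$ has derivative $1+O(h)$ and fixes both ends of $[1/3,2/3]$. So (12) is a diffeomorphism of $\Sigma$, smooth in $t$, with Jacobian

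$$Z_i(t,s)=\prod_B\big[1+h\ell_i(\xi_B)X_s(s_B,x_B)\big].$$

It is the identity for $t$ near $0$ or $1$.

The curves of the $i$th family are $t\mapsto F(t,s(t))$, where $s(t)$ is obtained by holding $z$ fixed. A dot denotes differentiation along these curves, and derivat*ives* are regarded as functions of $(t,s)$. We omit the index $i$ when only one family is involved.

**3.3. Velocities and Accelerations.** Fix $(t,s)$ with $t<1$. Let $B_0,\dots,B_L$ be the nodes whose intervals $I_0\supset\dots\supset I_L$ contain $t$. We write $s_j,x_j,m_j$, and $\xi_j=(\tau_j,\zeta_j)$ for the quantities attached to $B_j$. These nodes are held fixed when differentiating. Put

$$v_j=m_j\dot x_j,\qquad b_j=-m_j\dot s_j,\qquad q_j=m_j\dot\xi_j,\qquad\sigma_j=m_{j+1}/m_j\le2/3,$$

with $b_L=0$. By (12), $\dot s_B$ vanishes identically near any point where $x_B\notin[1/8,1/4]$. In particular, only the nodes $B_j$ can move.

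**Lemma 3.1.** For the $i$th family, $v_j>0$ and

$$b_j=O(h)v_j,\qquad\dot m_j=O(h)v_j,\tag{13}$$

$$w_iZ_iv_j^2=(1+\theta_{ij})\,\pi_i(\tau_j),\qquad|\theta_{ij}|\le3\eta,\tag{14}$$

$$m_j\dot b_j=\big[h\ell_i(\xi_j)X_{xx}(s_j,x_j)+O(h^2)\big]v_j^2,\qquad j<L.\tag{15}$$

**Proof.** Differentiating (12) and (11), we get

$$b_j=h\,\frac{\ell_iX_xv_j+X\,\ell_i'q_j}{1+h\ell_iX_s},\tag{16}$$

$$q_{j+1}=\sigma_j\big[q_j+h(\Phi_\xi q_j-\Phi_sb_j+\Phi_xv_j)\big],\tag{17}$$

where all functions are evaluated at $(\xi_j,s_j,x_j)$. Moreover,

$$v_{j+1}=v_j+b_jx_j/s_j,\qquad\dot m_{j+1}=\sigma_j\dot m_j-b_j.\tag{18}$$

For a left child, (18) follows from $x_{j+1}=x_j/s_j$ and $m_{j+1}=s_jm_j$. For a right child, $x_j\ge1/3$, so $b_j$ vanishes locally and (18) again holds. The initial values are $v_0=1$, $q_0=0$, and $\dot m_0=0$.

As long as $v_j>0$ and $|q_j|\le v_j$, we have $b_j=O(h)v_j$, $v_{j+1}=(1+O(h))v_j$, and

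$$|q_{j+1}|/v_{j+1}\le\tfrac34|q_j|/v_j+O(h).$$

The same recursion holds for $|\dot m_j|/v_j$. By induction, $v_j>0$, $q_j=O(h)v_j$, and (13) holds for all $j$.

Now (16), (18), and (11) give

$$\log(v_{j+1}/v_j)=h\ell_iW+O(h^2)=f_i(\tau_{j+1})-f_i(\tau_j)+O(h^2).$$

Hence $\log v_j=f_i(\tau_j)+O(h)$. Similarly, $\log Z_i$ equals the $i$th component of $\zeta_L$ up to $O(h)$. The increments of $\zeta_j$ are $O(h)$, and they vanish when $|\zeta_j|\ge2\eta$. Thus $|\zeta_L|\le2\eta+O(h)$, and (14) follows.

For second derivatives, substitute (16) into (17) and (18) to write

$$(v_{j+1},q_{j+1})=(v_j,\sigma_jq_j)+h\,\mathcal B(\xi_j,s_j,x_j)(v_j,q_j).$$

Here the matrix $\mathcal B$ and its first derivatives are $O(1)$. Differentiate this identity, using

$$m_j(\dot\xi_j,\dot s_j,\dot x_j)=(q_j,-b_j,v_j),\qquad m_j|\dot\sigma_j|=|b_j|.$$

The numbers $e_j=m_j(|\dot v_j|+|\dot q_j|)/v_j^2$ then satisfy $e_0=0$ and

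$$e_{j+1}\le\sigma_j(1+O(h))e_j+O(h)\le\tfrac34e_j+O(h).$$

So $e_j=O(h)$.

Finally, differentiate (16) and multiply by $m_j$. Differentiating the factor $X_x$ with respect to $x$ produces $[h\ell_iX_{xx}+O(h^2)]v_j^2$. Every other term contains an additional factor $h$, $q_j/v_j$, $b_j/v_j$, or $e_j$, and is therefore $O(h^2)v_j^2$. This proves (15). □

**Lemma 3.2.** If $t<1$ is none of the $y_n$, then

$$\Big\langle\psi(F),\sum_iw_iZ_i\ddot F^i\Big\rangle\ge0.$$

**Proof.** For $j<L$, let $T_j$ be the continuous tent function which vanishes outside $I_j$, equals $1$ at the splitting point of $I_j$, and is affine on each child. Thus $|T_j'|\le3/m_j$.

Each $y_n$ is affine in each variable $s_B$, and $\partial y_n/\partial s_j=m_jT_j(y_n)$. The value $T_j(y_n)$ depends only on variables strictly below $B_j$. Therefore the first two derivatives of $t-y_n$ along the curve are $V(y_n)$ and $\sum_jg_jT_j(y_n)$, where

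$$V=1+\sum_jb_jT_j,\qquad g_j=-(m_j\ddot s_j+2\dot m_j\dot s_j)=\dot b_j+\dot m_jb_j/m_j.$$

For $y\in[0,t)$, put $u=t-y$ and

$$P(y)=\sum_iw_iZ_iV^i(y)^2,\qquad A(y)=\sum_jA_jT_j(y),\qquad A_j=\sum_iw_iZ_ig_j^i.$$

Let $k$ be the largest index with $y\in I_k$. Then $u\le m_k$, and $T_j(y)=0$ for $j>k$.

On $I_k$, the function $1+\sum_{j<k}b_jT_j$ is affine, with value $v_k$ at $t$ and slope $-\dot m_k/m_k$. By (13), $V(y)=(1+O(h))v_k$ and $uV'(y)=O(h)v_k$. With (14), this gives, outside finitely many points,

$$P\ge1/2,\qquad u|P'|\le P.\tag{19}$$

By (13)–(15),

$$m_jA_j=h\chi(\zeta_j)X_{xx}(s_j,x_j)\sum_i(1+\theta_{ij})\pi_i(\tau_j)f_i'(\tau_j)+O(h^2).$$

The main part of this sum vanishes by (10). Hence

$$m_j|A_j|\le4C_0Q\eta h\le\gamma/18.$$

Since $m_{j+1}\le2m_j/3$, summation over $j\le k$ yields

$$u|A|\le\gamma/6,\qquad u^2|A'|\le\gamma/3.\tag{20}$$

For $y_n<t$, the chain rule now gives

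$$\sum_iw_iZ_i\ddot F_n^i=(1+\gamma)F_nG(y_n),\qquad G=A/u+\gamma P/u^2.$$

The function $G$ is continuous and piecewise smooth on $[0,t)$. By (19) and (20), it is positive, and

$$u^3G'=u^2A'+uA+\gamma uP'+2\gamma P\ge0.$$

So $G(y_n)$ is positive and nondecreasing in $n$. The coordinates with $y_n>t$ contribute nothing. The lemma follows from (7) by Abel summation. □

**Lemma 3.3.** We have

$$\int_0^1\!\!\int_\Sigma\sum_iw_iZ_i\|\dot F^i\|_\infty^2\,ds\,dt\ge cQ.$$

**Proof.** Choose $(t,s)$ uniformly at random. Given $s$, each $x_j$ is uniform on $[0,1)$. Hence $\sum_{j<L}W(s_j,x_j)$ has mean $L$. As this sum is at most $C_0L$, it is at least $L/2$ with probability at least $1/(2C_0)$.

Given $t$ and the variables of depth less than $j$, the quantities $B_j,x_j,\xi_j$ are known and $s_j$ is uniform. Since $\int X_s(s,x)\,ds=0$, the sequence $\zeta_j$ has conditionally centered increments. Thus $E|\zeta_L|^2=O(Lh^2)=O(h)$. By Doob's inequality, $\max_j|\zeta_j|>\eta$ has probability $O(h)$.

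Consequently, with probability at least $1/(4C_0)$, we have $\chi(\zeta_j)=1$ for all $j$ and $\tau_L\ge hL/2\ge Q$.

On this event, fix $i\in\{1,\dots,Q\}$, and take the first $j$ with $\tau_{j+1}\ge i$. Then $|\tau_j-i|\le1/2$, so

$$\pi_i(\tau_j)\ge e^{-1/4}/(1+\sqrt\pi)\ge1/4.$$

Also $W(s_j,x_j)\ne0$, so $x_j\ge1/8$.

The left endpoint of $I_j$ is one of the $y_n$. For this $n$, we have $t-y_n=m_jx_j\ge3^{-L}/8$. The derivative of $t-y_n$ is $v_j+\dot m_jx_j\ge v_j/2$. Since $\gamma=1/L$, it follows that $\dot F_n^i\ge v_j/48$. By (14),

$$w_iZ_i\|\dot F^i\|_\infty^2\ge1/(8\cdot48^2).$$

Summing over $i$ completes the proof. □

**3.4. End of the Proof.** Consider one curve. Wherever $t-y_n$ vanishes, its derivative is $v_L>0$. So it has exactly one zero, which is simple, and $\dot F$ is absolutely continuous.

We have $\dot F(0)=0$ and $\dot F_n(1)=(1+\gamma)(1-y_n)^\gamma$, so $\dot F(1)/2\in\mathcal P$. By (6), integration by parts, and (8),

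$$\int_0^1\|\dot F\|_\infty^2\,dt\le2R_0-\int_0^1\langle\psi(F),\ddot F\rangle\,dt.$$

Integrate over $z\in\Sigma$, and substitute $dz=Z_i\,ds$. This is legitimate, because the only singularities are the integrable factors $(t-y_n)_+^{\gamma-1}$. Then multiply by $w_i$ and sum over $i$. Lemmas 3.2 and 3.3 give $cQ\le2R_0$. This is (9), and it proves Proposition 3.1 and Theorem 2.1. □

## 4. Necessity of an Exponential Bound

A *method* knows $U$, $U^f$, $a$, and $M$. It evaluates $\Psi$ at adaptively chosen points of $U^f$, receiving the whole set $\Psi(u)$ each time, and it returns a point of $U^f$. It may use randomness and unlimited computation.

**Theorem 4.1.** Let $\kappa=M/(a\rho)$ be large enough. There exist a finite-dimensional normed space, a simplex $U^f$, and a finite family of solvable problems satisfying (A1), (A2), with the following property. Every method making at most $\exp(c\kappa^{2/3})$ evaluations has error greater than $\rho$, with probability at least $3/4$, on some problem of the family.

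**Proof.** (i) *The space.* Consider the binary tree of depth $N\ge2$. Let $U$ be the space of real functions on its leaves, and let $U^f$ be the probability simplex. For a node $J$, write $v(J)$ for the sum of $v$ over the leaves below $J$, and $J'$ for the sibling of $J$. Put

$$|v|_1^2=\max\sum_Jv(J)^2,\qquad|v|_2=\max\sum_{k=1}^N|v(J_k')|.$$

The first maximum is over partitions of the leaves into nodes, and the second is over branches $J_0\supset\dots\supset J_N$. With $\lambda=10\log_2N$, define

$$\|v\|=\max\big(|v|_1,\ |v|_2/\sqrt\lambda\big).$$

Then $|v(J)|\le\|v\|$ for every $J$, and $U^f$ has diameter at most $2$.

(ii) *A strongly monotone operator.* Let $\nu=N^{-4}$ and $f(z)=\int_0^z\log(1+t/\nu)\,dt$. Summing over all nodes except the root, define

$$\langle\Gamma(u),v\rangle=\sum_J\Big\{[u(J')+N\nu]f'(u(J))\,v(J)-f(u(J))\,v(J')\Big\}.$$

Each term is the monotone operator associated with a convex-concave function, as in Rockafellar (Ref. 12). The cross terms cancel upon differentiation:

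$$S:=\langle\Gamma'(u)v,v\rangle=\sum_Jc_Jv(J)^2,\qquad c_J=\frac{u(J')+N\nu}{u(J)+\nu}.$$

Let $v$ have sum zero. Since $c_Jc_{J'}\ge1$, we have $S\ge2\sum|v(J)v(J')|$, the sum being over unordered sibling pairs. Replacing a node by its two children $J,J'$ changes the sum of squares by $-2v(J)v(J')$. Hence $|v|_1^2\le S$.

Along a branch, the inequality $\min(1,z)\le\log_2(1+z)$ gives

$$\sum_k\min(1,1/c_{J_k'})\le1+\sum_k\log_2\frac{u(J_{k-1})+N\nu}{u(J_k)+N\nu}\le\lambda/2.$$

The nodes $J_k'$ are disjoint, so

$$\sum_k\max(1,c_{J_k'})\,v(J_k')^2\le|v|_1^2+S\le2S.$$

By the Cauchy–Schwarz inequality, $|v|_2^2\le\lambda S$. Thus $\Gamma$ satisfies (A1) with $a=1$.

On $[0,1]$, we have $f'(z)\le\lambda$, $f(z)\le\lambda z$, and $N\nu f'(z)\le\sqrt z/N$. Averaging over a branch drawn from $u$ shows that $\sum_Ju(J)|v(J')|\le|v|_2$. On each of the $N$ levels, $\sum_J\sqrt{u(J)}\,|v(J)|\le|v|_1$. Therefore

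$$\|\Gamma(u)\|\le2\lambda^{3/2}+1\le M_0:=3\lambda^{3/2}.$$

(iii) *The family of problems.* We add a chain of affine functions, in the manner of Nemirovski and Yudin (Ref. 3). For large $N$, let

$$d=\lceil\log_2(16N^2)\rceil,\qquad n=\lfloor N/d\rfloor,\qquad\delta=1/(4n).$$

For a leaf $e$, let $e_l$ be the node of depth $ld$ on its branch. Put

$$g_e(u)=\max_{1\le l\le n}[1-u(e_l)-l\delta],\qquad\Psi_e=\Gamma+8M_0\,\partial g_e.$$

Then (A1), (A2) hold with $a=1$ and $M=9M_0$. A solution $u^*$ exists, because $\Gamma$ is continuous, $g_e$ is convex, and $U^f$ is compact.

Testing (1) at the vertex $e$, where $g_e=-\delta$, gives $g_e(u^*)\le1/4-\delta$. Hence

$$u^*(e_n)\ge1/2+\delta.\tag{21}$$

If $u(e_l)<\delta$, no term of index greater than $l$ attains the maximum in $g_e(u)$.

Draw $e$ uniformly. Run a method with $n-1$ evaluations, and regard its output as an $n$th query. Answer the $l$th query $u^l$ using only the first $l$ terms of $g_e$. Then $u^l$ depends on $e$ only through $e_{l-1}$. By Markov's inequality, $u^l(e_l)\ge\delta$ has probability at most $2^{-d}/\delta$.

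These $n$ events have total probability at most $1/4$. Outside them, all the answers are correct for $\Psi_e$, and (21) gives $\|u^n-u^*\|>1/2$.

Finally, take the largest $N$ with $18M_0\le\kappa$. Then $n-1\ge\exp(c\kappa^{2/3})$. Rescaling the norm and the operators gives the prescribed $a$, $M$, and $\rho$. □

## 5. Conclusions

For bounded strongly monotone operators, the auxiliary function need not be postulated. The existence of the operator guarantees one, in every Banach space, and the resulting algorithm needs at most $\exp(\kappa^C)$ evaluations. Up to the value of $C$, no method has a better guarantee over all spaces.

Two limitations remain. We have not determined the best exponent, which lies between $2/3$ and the unoptimized constant $C$ of Theorem 2.2. Also, our auxiliary function is defined by a supremum over martingales. We do not know when it can be replaced by one for which problem (5) is easy to solve or splits into independent subproblems.
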